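# Completeness of the Gangster Constraints for QAP with Forbidden Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether facial reduction and the gangster constraints generate all valid equations of the lifted quadratic assignment problem, **QAP**, when some assignments are forbidden. We prove that they do whenever the graph of allowed assignments is 3-extendable, and that 2-extendability is not enough. This gives the dimension of the QAP polytope, a polynomial-time linearization test, and exactness of the doubly nonnegative bound on linearizable instances. For equations of degree $k\ge2$, we prove that $2k$-extendability suffices and that $k$-extendability does not.

## 1 Introduction

We study the equality constraints of the doubly nonnegative, **DNN**, relaxation of the QAP when only some facility–location pairs are allowed. We find the exact level of extendability that guarantees that no valid equation is missing. We also treat relaxations of higher degree.

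The relaxation originates in [20] and is solved by splitting methods in [4, 12]. It has two kinds of equations. *Facial reduction*, **FR**, restricts the range of the lifted matrix. The *gangster constraints* set to zero the entries indexed by two assignments with a common facility or location. Graham, Hu, Im, Li and Wolkowicz [4] derive both kinds from the fact that a permutation matrix is a zero-one matrix with unit line sums.

Their derivation applies unchanged when some assignments are forbidden. This happens routinely in DNN-based branch-and-bound, where dual multipliers are used to exclude assignments [7]. Does the derivation then still produce every valid equation?

With nothing forbidden, the answer is yes, by Padberg and Rijal [13] and Jünger and Kaibel [9]. Rhoades [15] proves the corresponding statement in every degree; see [1] for a related result on complete graphs. The closest work is that of Li, Liu and Rhoades [11], who treat all degrees when no two forbidden positions share a row or column. At most $n$ positions are then forbidden. Our degree-two theorem covers patterns with as many as $n^2-4n$ forbidden positions.

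The question is tied to *linearizable* instances, whose objective agrees with an affine function on the feasible set. For the unrestricted QAP, these are recognized in [10] and characterized through the reformulation-linearization technique, **RLT**, in [17]. See also [8].

### 1.1 Background

A *pattern* is a bipartite graph $G=(A\cup B,E)$ with $n$ facilities $A$, $n$ locations $B$, and $m=|E|$ allowed assignments. Let $\Pi(G)\subseteq\{0,1\}^E$ be its set of perfect matchings. We minimize an arbitrary quadratic polynomial over $\Pi(G)$. This is a linear problem over the polytope
$$
\mathrm{QAP}(G):=\operatorname{conv}\left\{\begin{pmatrix}1\\x\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}^T: x\in\Pi(G)\right\}.
$$
Let the $d$ columns of $\widehat V$ be a basis of
$$
\mathcal L:=\Big\{(x_0,x):\ \sum_{e\ni v}x_e=x_0\ \text{ for all } v\in A\cup B\Big\}.
$$
The *gangster index set* $J$ consists of the unordered pairs of distinct edges with a common end. Thus $|J|=\sum_v\binom{\deg v}{2}$. FR and the gangster constraints define the affine space
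$$
\mathcal A(G):=\{Y=\widehat VR\widehat V^T:\ R\in\mathbb S^d,\ Y_{00}=1,\ Y_{ef}=0\text{ for }\{e,f\}\in J\}.
$$
The feasible set $\mathrm{DNN}(G)$ of the relaxation consists of the $Y\in\mathcal A(G)$ with $R\succeq0$ and $0\le Y\le1$.

More generally, let $\mathcal G_k(G)$ be the span of the monomial multiples, of total degree at most $k$, of
$$
\sum_{e\ni v}x_e-1\quad(v\in A\cup B),\qquad\qquad x_ex_f\quad(\{e,f\}\in J).
$$
These are the equations of the level-$(k-1)$ RLT relaxation. The case $k=3$ is used in, e.g., [3].

**Definition 1.1.** The pattern $G$ is *complete in degree $k$* if every polynomial of degree at most $k$ that vanishes on $\Pi(G)$ lies in $\mathcal G_k(G)$.

**Definition 1.2.** Let $0\le r<n$. The pattern $G$ is *$r$-extendable* if every nonempty block $I\times K$ of forbidden positions has $|I|+|K|\le n-r$. Equivalently,
$$
|N(I)|\ge\min\{n,\ |I|+r\}\qquad\text{for all nonempty } I\subseteq A, \tag{1.1}
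$$
where $N(I)$ is the set of neighbours of $I$.

For $r\ge1$, this holds if, and only if, $G$ is connected and every matching with at most $r$ edges extends to a perfect matching [14]. For example, the circulant pattern $j-i\in\{0,\dots,r\}\pmod n$ is $r$-extendable.

We use three immediate properties of an $r$-extendable pattern. All its degrees are at least $r+1$. It remains $r$-extendable when edges are added. For $r\ge1$, deleting a facility $u$ and a location $v$ leaves an $(r-1)$-extendable pattern $G-u-v$.

#### 1.1.1 Further Notation

We write $\mathbf 1$ for the vector of ones and $x^M=\prod_{e\in M}x_e$. We identify $\mathbb C^E$ with the $n\times n$ matrices supported on $E$. The functions on $\Pi(G)$ given by polynomials of degree at most $k$ form a space whose dimension we denote by $\varphi_k(G)$. In particular, $\dim\mathrm{QAP}(G)=\varphi_2(G)-1$.

Completeness is the same over $\mathbb R$ and $\mathbb C$. In Sections 3 and 4 we work over $\mathbb C$, and *open*, *dense* and *generic* refer to the Zariski topology.

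### 1.2 Contributions and Outline

Section 2 relates completeness to the DNN bound. Section 3 contains the main result, Theorem 3.5: every 3-extendable pattern is complete in degree two. The proof restores the forbidden assignments one at a time, using matrices of corank two. In Section 4 we use vector bundles on a Grassmannian to show that $2k$-extendable patterns are complete in degree $k$, and we compute $\varphi_k(G)$ from rook numbers. Section 5 gives $k$-extendable patterns that are not complete in degree $k$. Hence Theorem 3.5 is sharp, and the higher-degree threshold is determined within a factor of two.

## 2 The DNN Relaxation

### 2.1 Strict Feasibility and Completeness

Let $G$ be 1-extendable. It is connected, so $d=m-2n+2$. The barycenter of $\Pi(G)$ is positive. By the Birkhoff–von Neumann theorem, the vectors $(1,x)$ with $x\in\Pi(G)$ therefore span $\mathcal L$. Thus
$$
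\varphi_1(G)=d=m-2n+2. \tag{2.1}
$$
We now describe what completeness means for the relaxation.

**Proposition 2.1.** Let $G$ be 2-extendable. The barycenter $\widehat Y$ of the lifted perfect matchings is interior to $\mathrm{DNN}(G)$ relative to $\mathcal A(G)$. Moreover, the following are equivalent:

1. $G$ is complete in degree two;
2. $\dim\mathrm{DNN}(G)=\dim\mathrm{QAP}(G)$;
3. the DNN bound is exact for every linearizable objective.

If these fail, then some objective that is zero on $\Pi(G)$ has a negative DNN bound.

*Proof.* Since the vectors $(1,x)$ span $\mathcal L$, we have $\widehat Y=\widehat V\widehat R\widehat V^T$ with $\widehat R\succ0$. Each edge, and each pair of disjoint edges, lies in some but not all perfect matchings. So all entries of $\widehat Y$ outside $J$ and $(0,0)$ lie in $(0,1)$. This proves the first claim.

View a symmetric matrix as a linear functional on polynomials of degree at most two. The span of $\mathcal A(G)$ is the annihilator of $\mathcal G_2(G)$. The span of $\mathrm{QAP}(G)$ is the annihilator of the quadratics vanishing on $\Pi(G)$. Hence Items 1 and 2 are equivalent.

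Under Item 1, a linearizable objective is congruent modulo $\mathcal G_2(G)$ to an affine one. The entries $Y_{0e}$ of a feasible $Y$ form a doubly stochastic matrix supported on $E$, so Item 3 follows. If Item 1 fails, then some quadratic that is zero on $\Pi(G)$ is nonconstant on $\mathcal A(G)$. It vanishes at $\widehat Y$, and so it is negative at some nearby feasible point. ∎

### 2.2 Redundant Constraints

For $e\ni v$ we have
$$
x_e^2-x_e=x_e\Big(\sum_{f\ni v}x_f-1\Big)-\sum_{f\ni v,\,f\ne e}x_ex_f\in\mathcal G_2(G).
$$
Hence every polynomial of degree at most $k$ is congruent modulo $\mathcal G_k(G)$ to one of the form
$$
q=\sum_{|M|\le k}q_Mx^M,\qquad M\text{ a matching of }G. \tag{2.2}
$$
We next identify $m$ redundancies among the gangster constraints.

**Lemma 2.2.** If $G$ is 2-extendable, then
$$
\dim\mathrm{DNN}(G)\ge\binom{d+1}{2}-1+m-|J|. \tag{2.3}
$$

*Proof.* For $e=uv$ and $Y=\widehat VR\widehat V^T$,
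$$
\sum_{f\ni u,\,f\ne e}Y_{ef}-\sum_{f\ni v,\,f\ne e}Y_{ef}=0,
$$
since both sums equal $Y_{0e}-Y_{ee}$. A combination of these relations with weights $\lambda_e$ has coefficient $\pm(\lambda_e+\lambda_f)$ on $Y_{ef}$. All degrees are at least three, so these coefficients all vanish only if $\lambda=0$. The gangster constraints on $R$ therefore have rank at most $|J|-m$. Now apply Proposition 2.1. ∎

## 3 Completeness in Degree Two

### 3.1 Preliminaries on Determinants

For $q$ as in (2.2) and $T=(t_e)\in\mathbb C^E$, define
$$
P_q(T):=\sum_{x\in\Pi(G)}\operatorname{sgn}(x)\,q(x)\,t^x=\sum_Mq_M\,t^M\,\partial_M\det(T), \tag{3.1}
$$
where $t^x=\prod_e t_e^{x_e}$ and $\partial_M=\prod_{e\in M}\partial/\partial t_e$. Then $q$ is zero on $\Pi(G)$ exactly when $P_q=0$. It is constant on $\Pi(G)$ exactly when $P_q$ is a scalar multiple of $\det$.

For a matching $M=\{i_1j_1,\dots,i_kj_k\}$ and matrices $U\in\mathbb C^{k\times A}$, $W\in\mathbb C^{k\times B}$, let $[U_M]$ and $[W_M]$ be the minors on the columns $i_1,\dots,i_k$ and $j_1,\dots,j_k$, in these orders.

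**Lemma 3.1.** Let $T\in\mathbb C^E$ have rank $n-2$. Let the rows of $U$ and $W$ be bases of its left and right null spaces. There is $\gamma\ne0$ such that every quadratic $q$ of the form (2.2) satisfies
$$
P_q(T)=\gamma\sum_{|M|=2}q_Mt^M[U_M][W_M].
$$

*Proof.* Changing bases so that $T=\operatorname{Diag}(I,0)$ shows that
$$
\det(T+\varepsilon\Delta)=\gamma\varepsilon^2\det(U\Delta W^T)+O(\varepsilon^3),\qquad\gamma\ne0.
$$
The derivatives in (3.1) are obtained by comparing coefficients in $\Delta$. ∎

For $N\subseteq B$, let
$$
D(N,W):=\{t\in\mathbb C^B:\ \operatorname{supp}t\subseteq N,\ Wt=0\}.
$$
We call $W$ *uniform* if all its maximal minors are nonzero. The next lemma is known, see [16, 19]. We include the short proof.

**Lemma 3.2.** Let $N_1,\dots,N_{|B|-k}\subseteq B$ satisfy $|\bigcup_{i\in I}N_i|\ge|I|+k$ for all nonempty $I$. For generic $W\in\mathbb C^{k\times B}$, there are linearly independent vectors $t_i\in D(N_i,W)$.

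*Proof.* By Hall's theorem, a generic matrix with row supports $N_i$ has all maximal minors nonzero. By complementarity of minors, its null space is the row space of a uniform $W$. The tuples $(W,t_1,t_2,\dots)$ with $W$ uniform and $t_i\in D(N_i,W)$ form a vector bundle over an irreducible base. Independence is an open condition on this bundle, and it holds at the point just constructed. ∎

### 3.2 A Criterion for Linearizability

For a 2-extendable pattern, put
$$
\mathcal T(G):=\{(W,T):\ W\in\mathbb C^{2\times B}\text{ uniform},\ T\in\mathbb C^E,\ TW^T=0\}.
$$
This is an irreducible vector bundle. By Lemma 3.2, its generic $T$ has rank $n-2$. We show that these matrices suffice to detect linearizability.

**Proposition 3.3.** Let $G$ be 2-extendable. If $P_q(T)=0$ for all $(W,T)\in\mathcal T(G)$, then $q$ is linearizable.

*Proof.* Let $\mathcal Z\subseteq\mathbb C^E$ be the space of matrices with zero row and column sums. Its dimension is $m-2n+1$. All cofactors of $z\in\mathcal Z$ have a common value $c(z)$, which is a form of degree $n-1$. We will show that $c$ divides $P_q$ on $\mathcal Z$.

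**Step 1: the zeros of $c$.** Consider
$$
\mathcal I:=\{(y,T):\ y\in\mathbb C^B\text{ nonconstant},\ T\in\mathbb C^E,\ T\mathbf 1=Ty=0\}.
$$
Stratify $\mathcal I$ by the partition $B_1,\dots,B_h$ of $B$ into level sets of $y$. Let $a_p$ be the number of facilities $i$ with $N(i)\subseteq B_p$. These rows of $T$ are subject to one independent equation, and the other rows to two. The stratum therefore has dimension
$$
m-2n+\sum_{p=1}^h(1+a_p).
$$
If $a_p\ge1$, then $|B_p|\ge a_p+2$ by (1.1), since $B_p\ne B$. So the dimension is at most $m-n$. Equality holds only for the open, irreducible stratum $\mathcal I_0$ on which $y$ has distinct entries. Rescaling the columns of a generic point of $\mathcal T(G)$ shows that the generic $T$ in $\mathcal I_0$ has rank $n-2$.

Let $\Gamma$ be an irreducible component of $\{z\in\mathcal Z:c(z)=0\}$. Then $\dim\Gamma\ge m-2n$. Let $r\ge2$ be the generic corank on $\Gamma$. Consider the triples $(z,y,\rho)$ in which $z\in\Gamma$ has corank $r$, the vector $y\in\operatorname{null}(z)$ is nonconstant, and $\rho\in(\mathbb C^*)^A$. They form an irreducible variety of dimension $\dim\Gamma+r+n$. Map it to $\mathcal I$ by
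$$
(z,y,\rho)\mapsto(y,T),\qquad T=\operatorname{Diag}(\rho)z.
$$
The fibres have dimension at most $r$, because $(1/\rho_i)_i$ is a left null vector of $T$. So the image has dimension at least $\dim\Gamma+n\ge m-n$.

It follows that $\dim\Gamma=m-2n$, and in particular $c\ne0$. Also, the image contains a dense open subset of $\mathcal I_0$. Thus a generic $z\in\Gamma$ has corank two and has a null vector $y$ with distinct entries. By hypothesis, $P_q$ vanishes on $\Gamma$.

**Step 2: $c$ has no repeated factor.** Take such $z$ and $y$, and let $\mathbf 1,g$ span the left null space of $z$. Up to a constant, $c(z)$ is the determinant of the bilinear form induced by $z$ on $\mathbb C^n/\langle\mathbf 1\rangle$. This form has corank one. So the differential of $c$ at $z$ is a nonzero multiple of $\dot z\mapsto g^T\dot zy$.

Suppose this functional vanishes on $\mathcal Z$. Then there are $\alpha,\beta$ with $g_iy_j=\alpha_i+\beta_j$ for all $ij\in E$. Multiplying by $z_{ij}$ and summing over $j$ gives $z\beta=0$. Hence $\beta=\lambda y+\mu\mathbf 1$, and
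$$
(g_i-\lambda)y_j=\alpha_i+\mu\qquad(j\in N(i)).
$$
The $y_j$ are distinct, so $g=\lambda\mathbf 1$, a contradiction. Thus the differential of $c$ is generically nonzero on each $\Gamma$, and $c$ is squarefree.

**Step 3: division.** By the Nullstellensatz, $P_q=c\,\ell$ on $\mathcal Z$ for a linear form $\ell$. Extend $\ell$ to $\mathbb C^E$. By (3.1), we also have $P_\ell=c\,\ell$ on $\mathcal Z$. So $P_{q-\ell}$ vanishes on $\mathcal Z$, and hence on all matrices
$$
\operatorname{Diag}(\rho)\,z\operatorname{Diag}(\sigma),\qquad z\in\mathcal Z,\quad c(z)\ne0,\quad \rho,\sigma\in(\mathbb C^*)^n.
$$
The null spaces of such a matrix determine $\rho$ and $\sigma$ up to scalars. These singular matrices therefore form a set of dimension $(m-2n+1)+2n-2=m-1$.

By Frobenius' theorem, $\det$ is irreducible on $\mathbb C^E$ when $G$ is 1-extendable, i.e., fully indecomposable [2, Chapter 9]. Hence $\det$ divides $P_{q-\ell}$. Both are forms of degree $n$, so $q-\ell$ is constant on $\Pi(G)$. ∎

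### 3.3 Restoring a Forbidden Assignment

The following lemma lets us correct a valid equation when an edge is added.

**Lemma 3.4.** Let $G$ be 3-extendable, and let $u\in A$, $v\in B$ with $uv\notin E$. Let $q$ be a quadratic of the form (2.2) that vanishes on $\Pi(G)$. Let $q'$ consist of the terms of $q$ that avoid $u$ and $v$. Then $q'$ is linearizable on $G':=G-u-v$.

*Proof.* The pattern $G'$ is 2-extendable. Choose $I\subseteq N(v)$ with $|I|=3$. By (1.1), the $n-3$ sets $N(i)\setminus\{v\}$, $i\in A\setminus I$, satisfy Lemma 3.2 on $B\setminus\{v\}$ with $k=2$. One of these sets is $N(u)$.

Take a generic triple $(W,T,t)$ with $(W,T)\in\mathcal T(G')$ and $t\in D(N(u),W)$. The rows of $T$ span $\operatorname{null}(W)$, so $t^T=g^TT$ for some $g$. By Lemma 3.2, $t$ and the rows of $T$ outside $I$ are linearly independent.

Let the rows of $U$ be a basis of the left null space of $T$. We claim that $g^T$ and the two rows of $U$ have independent restrictions to $I$. Indeed, suppose that $\lambda g^T+\mu^TU$ vanishes on $I$. Multiplying by $T$ expresses $\lambda t^T$ through the rows outside $I$. This forces $\lambda=0$ and $\mu^TU=0$, which proves the claim.

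We can therefore choose $s$, supported on $I$, with $Us=0$ and $g^Ts=1$. The matrix
$$
\widetilde T=\begin{bmatrix}T&s\\t^T&0\end{bmatrix}
$$
is supported on $E$. Subtracting $g^T[\,T\ \ s\,]$ from its last row gives $[\,0\ \ {-1}\,]$. So $\widetilde T$ has corank two, and its null spaces are given by $[\,U\ \ 0\,]$ and $[\,W\ \ 0\,]$.

Apply Lemma 3.1 to $\widetilde T$ and to $T$. All terms meeting $u$ or $v$ vanish, so $P_{q'}(T)$ is a nonzero multiple of $P_q(\widetilde T)=0$. Hence $P_{q'}$ vanishes on a dense subset of $\mathcal T(G')$, and Proposition 3.3 applies. ∎

**Theorem 3.5.** Every 3-extendable pattern is complete in degree two.

*Proof.* We use induction on the number of forbidden assignments. The base case $K_{n,n}$ is the known description of the affine hull of the QAP polytope [9, 13].

Let $q$, of the form (2.2), vanish on $\Pi(G)$, and let $uv$ be forbidden. By Lemma 3.4, $q'$ agrees with an affine function $\ell$ on $\Pi(G-u-v)$. Then $q-x_{uv}\ell$ vanishes on every perfect matching of $G+uv$, whether or not it uses $uv$. By induction, it lies in $\mathcal G_2(G+uv)$. Setting $x_{uv}=0$ gives $q\in\mathcal G_2(G)$. ∎

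### 3.4 Dimension and Linearizable Instances

To count dimensions we use deletion and contraction, as is done for rook placements in [11].

**Lemma 3.6.** If $G$ is complete in degree $k\ge1$ and $uv$ is forbidden, then
$$
\varphi_k(G+uv)=\varphi_k(G)+\varphi_{k-1}(G-u-v).
$$

*Proof.* Restriction from $\Pi(G+uv)$ to $\Pi(G)$ is surjective on functions of degree at most $k$. Setting $x_{uv}=0$ maps $\mathcal G_k(G+uv)$ onto $\mathcal G_k(G)$. By completeness, the kernel of the restriction therefore consists of the functions $x_{uv}g$ with $\deg g\le k-1$. These correspond to the functions of degree at most $k-1$ on $\Pi(G-u-v)$. ∎

**Corollary 3.7.** Let $G$ be 3-extendable. Then the following hold:

1. The relations in Lemma 2.2 span all redundancies among the gangster constraints, and
$$
\dim\mathrm{QAP}(G)=\dim\mathrm{DNN}(G)=\binom{m-2n+3}{2}+m-1-\sum_{v\in A\cup B}\binom{\deg v}{2}.
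$$
2. The DNN bound is exact for every linearizable objective.
3. For rational objectives, linearizability can be decided, and a linearization found, in deterministic polynomial time.

*Proof.* For $K_{n,n}$, the formula equals the known dimension $1+(n-1)^2+\frac12n(n-1)(n-2)(n-3)$, see [9, 13]. Adding an edge $uv$ to $G$ increases the formula by $d+2-\deg u-\deg v$. By Lemma 3.6 and (2.1), it increases $\dim\mathrm{QAP}(G)$ by the same amount. Items 1 and 2 now follow from Proposition 2.1.

A quadratic $q$ is linearizable exactly when $q-\ell\in\mathcal G_2(G)$ for some affine $\ell$. This is a linear system of polynomial size, which gives Item 3. ∎

## 4 Completeness in Higher Degree

In this section, $k\ge1$ and $G$ is $2k$-extendable, so $n\ge2k+1$. Let $\mathbb G$ be the Grassmannian of $k$-dimensional subspaces of $\mathbb C^B$. We represent a point as the row space of a matrix $W$, and write
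$$
S:=\operatorname{null}(W),\qquad D_i:=D(N(i),W)\subseteq S.
$$
We first express the leading part of a valid equation through the constraints for each generic $W$ separately. We then show that the multipliers can be chosen polynomial in $W$.

### 4.1 Good Subspaces

We call $W$ *good* if

- (a) for each $i\in A$, the columns of $W$ indexed by $N(i)$ have rank $k$; and
- (b) there are $\xi_i\in D_i$, $i\in A$, any $n-k$ of which form a basis of $S$.

**Lemma 4.1.** Good points are dense in every irreducible closed subset of $\mathbb G$ of codimension at most $k$.

*Proof.* The corresponding matrices form an irreducible variety of codimension at most $k$. On it, all but at most $k$ of the entries are algebraically independent. So there is a set $C$ of $k$ columns such that, for generic $W$ in this variety, the submatrix on $B\setminus C$ is generic. Since $|N(i)\setminus C|\ge k$, the columns in $N(i)\setminus C$ have rank $k$. This gives (a).

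Fix $I\subseteq A$ with $|I|=n-k$. Every location has at least $k+1$ neighbours in $I$, so $C$ can be matched into $I$. If $i$ is matched to $j\in C$, choose $\xi_i\in D_i$ whose restriction to $C$ is the $j$-th unit vector.

For the other $n-2k$ elements of $I$, the sets $N(i)\setminus C$ satisfy Lemma 3.2 on $B\setminus C$, by (1.1). This supplies independent vectors $\xi_i\in D_i$ that vanish on $C$. Together, the $n-k$ vectors form a basis of $S$. A generic element of $\prod_iD_i$ then works for all $I$ at once. ∎

### 4.2 A Complex of Constraints

Let $\mathcal W$ be the tautological subbundle on $\mathbb G$, and let $\mathcal Q=\mathbb C^B/\mathcal W$. The fibre of $\mathcal Q$ is $S^*$. A twist by $(1)$ means tensoring with $\det\mathcal W^*$.

Let $\Lambda$ be the exterior algebra on generators $\tau_{ij}$, $ij\in E$, modulo the products of two generators with the same $i$. Take a copy $\mathcal W_i$ of $\mathcal W$ for each facility, and define
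$$
\mathcal H:=\Big(\mathbb C^B\oplus\bigoplus_{i\in A}\mathcal W_i\Big)\Big/\{(w,-w,\dots,-w):w\in\mathcal W\},
$$
$$
\delta\big(g,(w^i)_i\big):=\sum_{ij\in E}(g_j+w^i_j)\,\tau_{ij}.
$$
The bundle $\mathcal H$ contains $\bigoplus_i\mathcal W_i$, with quotient $\mathcal Q$. Extend $\delta$ to an odd derivation of $\operatorname{Sym}\mathcal H\otimes\Lambda$ with $\delta\tau_{ij}=0$. It satisfies $\delta^2=0$, and it preserves the ideal generated by all $\mathcal W_i\mathcal W_i$ and $\mathcal W_i\tau_{ij}$.

In the quotient by this ideal, take the part of degree $p$ in $\mathcal H$ and degree $k-p$ in $\tau$. Let $\mathcal K_p$ be its twist by $(1)$. We obtain a complex of vector bundles
$$
0\to\mathcal K_k\to\cdots\to\mathcal K_1\to\mathcal K_0=\Lambda_k(1). \tag{4.1}
$$
Filtering by the number of factors from $\bigoplus_i\mathcal W_i$ shows that $\mathcal K_p$ is an iterated extension of bundles
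$$
\mathcal W^{\otimes a}\otimes\operatorname{Sym}^b\mathcal Q\,(1),\qquad a+b=p. \tag{4.2}
$$
A polynomial $q$ of the form (2.2) defines the section
$$
\beta_q(W):=\sum_{|M|=k}q_M[W_M]\,\tau^M
$$
of $\mathcal K_0$. The same ordering of $M$ is used in $[W_M]$ and $\tau^M$.

**Lemma 4.2.** At a good $W$, the fibre of (4.1) is exact in positive degrees. If $q$ vanishes on $\Pi(G)$, then $\beta_q(W)$ lies in the image of $\delta$.

*Proof.* After splitting the fibre of $\mathcal H$, the quotient algebra becomes
$$
\operatorname{Sym}S^*\otimes\bigotimes_{i}\big(\mathbb C\oplus\mathcal W_i\oplus(\mathbb C^{N(i)})^*\big),
$$
where the $\tau_{ij}$ are the coordinates on $\mathbb C^{N(i)}$. By (a), the map $\delta:\mathcal W_i\to(\mathbb C^{N(i)})^*$ is injective, with cokernel $D_i^*$. Put
$$
\bar\Lambda:=\bigotimes_i(\mathbb C\oplus D_i^*).
$$
Killing the $\mathcal W_i$ and restricting to the $D_i$ gives a chain map to $\operatorname{Sym}S^*\otimes\bar\Lambda$, on which $\delta g=\sum_ig|_{D_i}$. It is a quasi-isomorphism, as one sees by filtering by the degree in $S^*$ and applying the Künneth formula.

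Let $g_1,\dots,g_{n-k}$ be a basis of $S^*$, and put $\omega=\delta g_1\cdots\delta g_{n-k}$. We claim that
$$
0\to\operatorname{Sym}^kS^*\to\cdots\to S^*\otimes\bar\Lambda_{k-1}\to\bar\Lambda_k\xrightarrow{\ \omega\ }\bar\Lambda_n \tag{4.3}
$$
is exact. Filter $\bar\Lambda$ by the powers of the ideal generated by the hyperplanes $\xi_i^\perp\subseteq D_i^*$. The associated graded space is
$$
\bigoplus_{I\subseteq A}\Big(\bigotimes_{i\in I}\xi_i^\perp\Big)\otimes\bigwedge\mathbb C^{A\setminus I}.
$$
On the summand $I$, the element $\delta g$ acts by exterior multiplication with $(g(\xi_i))_{i\notin I}$. Only summands with $|I|\le k$ occur before the last term of (4.3). For these, (b) embeds $S^*$ in $L:=\mathbb C^{A\setminus I}$.

For each $h$, the Koszul complex $\operatorname{Sym}^\bullet S^*\otimes\bigwedge^{h-\bullet}L$ resolves $\bigwedge^h(L/S^*)$. Multiplication by a top form of $S^*$ embeds this space in $\bigwedge L$. So the associated graded complex of (4.3) is exact, and the claim follows.

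It remains to show that $\beta_q(W)\,\omega=0$ in $\bar\Lambda_n=\bigotimes_iD_i^*$. Let $T$ have its $i$-th row in $D_i$ for each $i$. We evaluate at $T$ by substituting $\tau_{ij}\mapsto t_{ij}\eta_i$, with anticommuting $\eta_i$.

Write $\theta(g)=\sum_i(Tg)_i\eta_i$. Lift the $g_s$ to $\mathbb C^B$, and scale them so that they complete the rows $W^1,\dots,W^k$ to a basis of determinant one. As a polynomial identity in $T$,
$$
\det(T)\,\eta_1\cdots\eta_n=\theta(W^1)\cdots\theta(W^k)\,\theta(g_1)\cdots\theta(g_{n-k}).
$$
At our $T$, the first $k$ factors vanish. So derivatives of order below $k$ vanish, and for $M=\{i_1j_1,\dots,i_kj_k\}$,
$$
\partial_M\det(T)\,\eta_1\cdots\eta_n=[W_M]\,\eta_{i_1}\cdots\eta_{i_k}\,\theta(g_1)\cdots\theta(g_{n-k}).
$$
By (3.1), the value of $\beta_q(W)\,\omega$ is $P_q(T)\,\eta_1\cdots\eta_n=0$. ∎

We use the following case of Bott's theorem [18, Section 4.1]. Let $\lambda\in\mathbb Z^{n-k}$ and $\mu\in\mathbb Z^k$ be nonincreasing, and let $\mathbf S$ denote Schur functors. The bundle $\mathbf S_\lambda\mathcal Q\otimes\mathbf S_\mu\mathcal W$ has no higher cohomology if $(\lambda,\mu)$ is nonincreasing. It has no cohomology at all if $(\lambda,\mu)+(n-1,\dots,0)$ has a repeated entry.

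**Lemma 4.3.** The bundles (4.2) with $a\le k$, and hence all $\mathcal K_p$, have no higher cohomology on $\mathbb G$.

*Proof.* The summands of (4.2) have $\lambda=(b,0,\dots,0)$ and $\mu=\alpha-\mathbf 1$, where $\alpha$ is a partition of $a$. If $\alpha_1\le1$, then $(\lambda,\mu)$ is nonincreasing. Otherwise, the shifted entry $\alpha_1+k-2$ lies between $k$ and $n-2$. It then repeats one of the shifted entries $n-2,\dots,k$ of $\lambda$. ∎

### 4.3 The Completeness Theorem

**Theorem 4.4.** Every $2k$-extendable pattern is complete in degree $k$.

*Proof.* We use induction on $k$, the case $k=0$ being clear. Let $q$, of the form (2.2), vanish on $\Pi(G)$.

**Step 1: polynomial multipliers.** Let $\mathcal U\subseteq\mathbb G$ be the open set on which the fibres of (4.1) are exact in positive degrees. By Lemmas 4.1 and 4.2, its complement has codimension at least $k+1$. Removing such a set from a smooth variety does not change $H^j$ of a vector bundle for $j\le k-1$ [5, Section 3]. With Lemma 4.3, this gives
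$$
H^0(\mathcal U,\mathcal K_1)=H^0(\mathbb G,\mathcal K_1),\qquad H^{p-1}(\mathcal U,\mathcal K_p)=0\quad(2\le p\le k). \tag{4.4}
$$
On $\mathcal U$, the maps in (4.1) have constant rank. Thus $\delta\mathcal K_1$ is a subbundle of $\mathcal K_0$, resolved by $\mathcal K_k\to\dots\to\mathcal K_1$. The section $\beta_q$ lies in this subbundle at the dense set of good points, and hence throughout $\mathcal U$. Splitting the resolution into short exact sequences and using (4.4), we obtain $\beta_q=\delta\sigma$ with $\sigma\in H^0(\mathbb G,\mathcal K_1)$.

By construction, $\mathcal K_1$ is a quotient of the direct sum of $\mathbb C^B\otimes\Lambda_{k-1}(1)$ and copies of the $\mathcal W_i(1)$. The kernel is $\Lambda_{k-1}\otimes\mathcal W(1)$. Since $H^1(\mathbb G,\mathcal W(1))=0$, the section $\sigma$ lifts to this direct sum.

Now pull back to the matrices $W=(w_{sj})$ of rank $k$, whose rows trivialize $\mathcal W$. Regular functions on this set are polynomials, because its complement has codimension $n-k+1\ge2$. We conclude that $\beta_q$ lies in the ideal of $\Lambda\otimes\mathbb C[W]$ generated by
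$$
\sum_{i\in N(j)}\tau_{ij}\quad(j\in B),\qquad\qquad\sum_{j\in N(i)}w_{sj}\tau_{ij}\quad(i\in A,\ 1\le s\le k). \tag{4.5}
$$

**Step 2: lowering the degree.** Define a linear map $\pi$ on $\Lambda_k\otimes\mathbb C[W]$ by
$$
\pi(\tau_{i_1j_1}\cdots\tau_{i_kj_k}\,w_{1j_1}\cdots w_{kj_k})=x_{i_1j_1}\cdots x_{i_kj_k}
$$
when these edges form a matching, and by zero on all other monomials. The signs of the minor and of the exterior product cancel, so
$$
\pi(\beta_q)=k!\sum_{|M|=k}q_Mx^M.
$$
Multiply a generator in (4.5) by a monomial of degree $k-1$ in $\tau$. In the terms that survive under $\pi$, that monomial fixes the position of every edge, so all signs agree. The image is therefore zero or
$$
\pm\,x^{M'}\sum_{e\ni v,\ M'+e\text{ a matching}}x_e,
$$
where $M'$ is a matching of size $k-1$ that does not cover $v$. This expression is congruent to $\pm x^{M'}$ modulo $\mathcal G_k(G)$.

Hence $q$ is congruent to a polynomial of degree at most $k-1$. That polynomial vanishes on $\Pi(G)$, and it lies in $\mathcal G_{k-1}(G)$ by induction. ∎

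**Remark 4.5.** The sequence (4.3) is modelled on the multilinear part of the Eagon–Northcott complex. Passing from bundles on a Grassmannian to polynomial identities is a standard method, see [18].

We now obtain a version, in each degree, of the classical rook formula for permutations with forbidden positions. Let $r_j$ count the sets of $j$ forbidden positions in distinct rows and columns. Let $L_k(n)$ count the permutations of $n$ letters that have an increasing subsequence of length $n-k$.

**Corollary 4.6.** If $G$ is $2k$-extendable, then
$$
\varphi_k(G)=\sum_{j=0}^k(-1)^j\,r_j\,L_{k-j}(n-j).
$$

*Proof.* The case $k=0$ is clear, and $\varphi_k(K_{n,n})=L_k(n)$ by [15]. For a forbidden $uv$, we have $r_j(G)=r_j(G+uv)+r_{j-1}(G-u-v)$. By Theorem 4.4 and Lemma 3.6, both sides satisfy the same recursion. Since $G-u-v$ is $2(k-1)$-extendable, induction on the number of forbidden positions finishes the proof. ∎

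## 5 Patterns with Missing Equations

We certify incompleteness using disjoint cycles. For $k=2$, the certificates are symmetric 2-cycles of the kind studied in [6].

**Lemma 5.1.** Let $z_1,\dots,z_k$ be the alternating $\pm1$ vectors of vertex-disjoint cycles of $G$. Let $\ell_1,\dots,\ell_k$ be linear forms. If the matrix $(\ell_s(z_r))$ has nonzero permanent, then $\ell_1\cdots\ell_k\notin\mathcal G_k(G)$.

*Proof.* Take the $k$-fold derivative in the directions $z_1,\dots,z_k$. On a product of $k$ affine forms, it gives the corresponding permanent of their linear parts. It annihilates multiples of the assignment constraints, because each $z_r$ has zero line sums. It annihilates gangster multiples of degree at most $k$, because adjacent edges cannot lie on two different cycles. ∎

### 5.1 Arrow Patterns

The *arrow pattern* $G_{n,k}$ allows $(i,j)$ exactly when $i\le k$, $j\le k$, or $i=j$.

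**Theorem 5.2.** For $k\ge2$ and $n\ge2k+1$, the pattern $G_{n,k}$ is $k$-extendable and is not complete in degree $k$. Moreover, for $n\ge5$,
$$
\dim\mathrm{DNN}(G_{n,2})-\dim\mathrm{QAP}(G_{n,2})\ge\binom{n-3}{2}.
$$

*Proof.* A forbidden block $I\times K$ has disjoint $I,K\subseteq\{k+1,\dots,n\}$. So the pattern is $k$-extendable. Consider
$$
q=\prod_{s=1}^k\ell_s,\qquad \ell_s=x_{1,k+s}-x_{k+s,s}.
$$
Let $\sigma$ be an allowed permutation. Put $s=\sigma(1)$ if $\sigma(1)\le k$, and $s=\sigma(\sigma(1))$ otherwise. In both cases $s\le k$, and $x_{1p}=x_{ps}$ for every $p>k$. Hence $q$ vanishes on $\Pi(G_{n,k})$.

Take the disjoint 4-cycles on the blocks
$$
\{1,2\}\times\{k+1,2k+1\},\qquad \{k+2,2k+1\}\times\{1,2\},
$$
and $\{s,k+s\}\times\{s,k+s\}$ for $3\le s\le k$. The matrix $(\ell_s(z_r))$ is diagonal with entries $\pm1$, so Lemma 5.1 applies.

For $k=2$, put $t=n-2$. Counting by the number of indices $p>2$ that are moved gives $2+4t+4\binom t2$ perfect matchings. So $\dim\mathrm{QAP}(G_{n,2})\le2t^2+2t+1$. We also have $m=5t+4$, $d=3t+2$ and $|J|=2t^2+12t+4$. Then (2.3) gives $\dim\mathrm{DNN}(G_{n,2})\ge(5t^2+t+4)/2$. The difference is at least $\binom{t-1}{2}$. ∎

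For example, on $G_{5,2}$ the objective $(x_{13}-x_{31})(x_{14}-x_{42})$ is zero at every feasible assignment, but its DNN bound is negative. By Proposition 2.1, this relaxation is strictly feasible and has no further entries that can be fixed at zero. So neither additional FR nor additional gangster indices can supply the missing equation.

### 5.2 The Pappus Pattern

An arrow pattern falls into many components when $2k$ vertices are removed. Our second example is cubic, and its missing equation comes from a congruence. Let the facilities $(a,b)$ and the locations $(c,y)$ range over $\mathbb Z_3^2$. Allow an assignment when $y=ac+b$. This is the Pappus graph. Put
$$
\nu_{ac}:=\sum_bx_{(a,b),(c,ac+b)}.
$$

**Proposition 5.3.** The Pappus pattern is 2-extendable. The equation
$$
(\nu_{00}-\nu_{11})(\nu_{00}-\nu_{12})=0
$$
holds on its perfect matchings, but the left side is not in $\mathcal G_2$.

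*Proof.* Two vertices on the same side have at most one common neighbour. So sets of $1,2,3,4$ vertices on one side have at least $3,5,6,6$ neighbours, respectively. This excludes a forbidden block with $|I|+|K|=8$.

At a perfect matching, $(\nu_{ac})$ has all line sums equal to three. It is thus a sum of three permutation matrices, given by maps $c=\varepsilon_ra+\gamma_r$ with $\varepsilon_r=\pm1$. Summing $y-b=ac$ over the matching gives
$$
0=\sum_{a,c}\nu_{ac}\,ac=2(\varepsilon_1+\varepsilon_2+\varepsilon_3)\quad\text{in }\mathbb Z_3.
$$
So the three signs agree. If they are $+1$, then $\nu_{00}=\nu_{11}$. If they are $-1$, then $\nu_{00}=\nu_{12}$.

The facilities $(a,a^2)$ and locations $(c,1-c^2)$ form a hexagon, with edges for $c\ne a$. The facilities $(a,1-a^2)$ and locations $(c,c^2)$ form a disjoint hexagon, with edges for $c\ne-a$. The two linear forms take the values $(0,\pm1)$ on the first and $(\pm1,0)$ on the second. Now apply Lemma 5.1. ∎

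## 6 Conclusion

FR and the gangster constraints describe the affine hull of the QAP polytope for every 3-extendable pattern, however sparse. For 2-extendable patterns they can miss $\Omega(n^2)$ independent equations, even though the relaxation is strictly feasible.

If $\kappa(k)$ denotes the least extendability that guarantees completeness in degree $k$, then we have shown that
$$
\kappa(2)=3,\qquad\qquad k+1\le\kappa(k)\le2k\quad(k\ge3).
$$
We have not determined $\kappa(k)$ for $k\ge3$, and we have not classified the additional quadratic equations of 2-extendable patterns.

## References

1. G. Braun, J. Brown-Cohen, A. Huq, S. Pokutta, P. Raghavendra, A. Roy, B. Weitz, and D. Zink. The matching problem has no small symmetric SDP. *Math. Program.*, 165, 2017.
2. R.A. Brualdi and H.J. Ryser. *Combinatorial Matrix Theory*. Cambridge University Press, 1991.
3. K. Date and R. Nagi. RLT2-based parallel algorithms for solving large quadratic assignment problems on graphics processing unit clusters. arXiv:1710.03732, 2017.
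4. N. Graham, H. Hu, H. Im, X. Li, and H. Wolkowicz. A restricted dual Peaceman-Rachford splitting method for QAP. arXiv:2006.01529, 2020.
5. R. Hartshorne. *Local Cohomology*. Lecture Notes in Mathematics 41, Springer, 1967.
6. H. van der Holst. Algebraic characterizations of outerplanar and planar graphs. *European J. Combin.*, 28, 2007.
7. D. Hou, T.P.D. Nguyen, and K.-C. Toh. QUADS: An SDP-based branch-and-bound solver for the quadratic assignment problem. arXiv:2611.37131, 2026.
8. H. Hu and R. Sotirov. The linearization problem of a binary quadratic problem and its applications. *Ann. Oper. Res.*, 307, 2021.
9. M. Jünger and V. Kaibel. The QAP-polytope and the star transformation. *Discrete Appl. Math.*, 111, 2001.
10. S.N. Kabadi and A.P. Punnen. An $O(n^4)$ algorithm for the QAP linearization problem. *Math. Oper. Res.*, 36, 2011.
11. Y. Li, J. Liu, and B. Rhoades. Derangement permutation matrices and orbit harmonics. arXiv:2607.28157, 2026.
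12. D.E. Oliveira, H. Wolkowicz, and Y. Xu. ADMM for the SDP relaxation of the QAP. *Math. Program. Comput.*, 10, 2018.
13. M. Padberg and M.P. Rijal. *Location, Scheduling, Design and Integer Programming*. Kluwer, 1996.
14. M.D. Plummer. Matching extension in bipartite graphs. *Congr. Numer.*, 54, 1986.
15. B. Rhoades. Increasing subsequences, matrix loci and Viennot shadows. *Forum Math. Sigma*, 12, 2024.
16. B. Sturmfels and A. Zelevinsky. Maximal minors and their leading terms. *Adv. Math.*, 98, 1993.
17. L. Waddell and W. Adams. Characterizing linearizable QAPs by the level-1 reformulation-linearization technique. Optimization Online, 2021.
18. J. Weyman. *Cohomology of Vector Bundles and Syzygies*. Cambridge University Press, 2003.
19. W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete Comput. Geom.*, 4, 1989.
20. Q. Zhao, S.E. Karisch, F. Rendl, and H. Wolkowicz. Semidefinite programming relaxations for the quadratic assignment problem. *J. Comb. Optim.*, 2, 1998.
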